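# An Approximation Scheme for Labeling Planar Graphs under Snowflake-Type Distances

Claude

*Autonomous unpublished manuscript*

**Abstract**—Komodakis and Tziritas showed that graph cuts minimize a pairwise Markov Random Field (MRF) energy within the factor $2\rho$, where $\rho$ is the ratio of the largest to the smallest nonzero label distance. On planar graphs, we lower this factor to $1+\varepsilon$ whenever the distance is a fixed power $\theta<1$ of a metric or, more generally, dominates such a power and is Lipschitz with respect to it, with a fixed constant. The algorithm is deterministic and runs in polynomial time. No bound is needed on $\rho$, the number of labels, the dimension of the label space, the label costs, or the edge weights. The class includes all ultrametrics and all nonmetric distances with bounded $\rho$. For an arbitrary metric on a planar graph, the same algorithm attains the factor $1+\varepsilon\log_2(2\rho)$.

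**Index Terms**—Markov Random Fields, metric labeling, planar graphs, approximation schemes, fusion moves.

## 1 Introduction

Stereo matching, restoration, and segmentation are commonly modeled by assigning labels to the vertices of a pixel grid. An instance consists of a simple graph $\mathcal G=(\mathcal V,\mathcal E)$ with $n$ vertices, weights $w_{pq}\ge0$, a label set $\mathcal L$, label costs $c_p(a)\ge0$, and a distance $d$ on $\mathcal L$. All data are rational. We seek a labeling $x:\mathcal V\to\mathcal L$ that minimizes

$$\mathrm{COST}(x)=\sum_p c_p(x_p)+\mathrm{SEP}(x),\qquad \mathrm{SEP}(x)=\sum_{(p,q)\in\mathcal E}w_{pq}\,d(x_p,x_q).$$

A distance is nonnegative and vanishes exactly on pairs of equal labels. It need not be symmetric or satisfy the triangle inequality. Let $d_{\min}$ and $d_{\max}$ be its smallest and largest nonzero values, and let $\rho=d_{\max}/d_{\min}$.

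The main theorem of Komodakis and Tziritas [1] gives the approximation factor $2\rho$. This factor is never below 2, and it grows with the range of the labels. We remove both losses on planar graphs, which include 4-connected grids with arbitrary weights, for the following distances with $\theta<1$.

**Definition.** Let $0<\theta\le1\le\gamma$. A distance $d$ is *$(\theta,\gamma)$-regular* if there is a metric $\delta$ on $\mathcal L$ whose *snowflake* $\sigma=\delta^\theta$ satisfies, for all labels,

$$d(a,b)\ge\sigma(a,b),\qquad |d(a,b)-d(a',b')|\le\gamma\big(\sigma(a,a')+\sigma(b,b')\big).\tag{1}$$

Note that $\sigma$ is a metric and that (1) implies $\sigma\le d\le\gamma\sigma$.

**Theorem 1.1.** *Fix $\theta$, $\gamma$, and $0<\varepsilon\le 1$. There is a deterministic polynomial-time algorithm that, given an instance with planar $\mathcal G$ and $(\theta,\gamma)$-regular $d$, returns a labeling $x$ such that, for every labeling $x^*$:*

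*(a) if $\theta<1$, then $\mathrm{COST}(x)\le\mathrm{COST}(x^*)+\varepsilon\,\mathrm{SEP}(x^*)$;*

*(b) if $\theta=1$, then $\mathrm{COST}(x)\le\mathrm{COST}(x^*)+\varepsilon\log_2(2\rho)\,\mathrm{SEP}(x^*)$.*

*The algorithm does not need to know $\delta$.*

On planar graphs, the theorem has the following consequences.

1. **Sublinear penalties of any metric have factor $1+\varepsilon$.** Let $d=g(D)$, where $D$ is a metric, $g$ is nondecreasing and vanishes only at 0, and $g(t)/t^\theta$ is nonincreasing for a fixed $\theta<1$. Then $g^{1/\theta}$ is subadditive, so $\delta=d^{1/\theta}$ is a metric and $d$ is $(\theta,1)$-regular. An example is $\|a-b\|^\theta$, truncated or not, in any norm and any dimension.
2. **Ultrametrics of any depth have factor $1+\varepsilon$.** They are $(\frac12,1)$-regular, with $\delta=d^2$.
3. **Nonmetric distances with bounded $\rho$ have factor $1+\varepsilon$.** Every distance is $(\frac12,\rho)$-regular, with $\sigma(a,b)=d_{\min}$ for $a\ne b$. Thus, whenever the factor of [1] is a constant, it becomes $1+\varepsilon$.
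4. **Arbitrary metrics have factor $1+\varepsilon\log_2(2\rho)$.** They are $(1,1)$-regular.

Section 2 reviews earlier work. Section 3 presents a dynamic programming schema. Section 4 uses it to derive FUSE, an algorithm that merges many labelings almost optimally. Section 5 applies FUSE at a sequence of label scales and proves Theorem 1.1. Section 6 concludes.

## 2 Related Work

On general graphs, the factor $2\rho$ was obtained for metrics by $\alpha$-expansion [3] and for nonmetric distances in [1]. Linear programming gives 2 for the Potts distance, a constant for ultrametrics, and $O(\log|\mathcal L|)$ for metrics [2], [5]. It also gives $O(\log n)$ for metrics [6] and $2+\sqrt2$ for the truncated linear metric [4]. Hierarchical graph cuts attain comparable bounds for ultrametrics and general metrics [8], [9].

An approximation scheme requires restrictions on both the graph and the distance. On general graphs, the factor 2 for the Potts distance is optimal under the Unique Games Conjecture [7]. On planar graphs, unrestricted distances admit no constant factor unless $\mathrm P=\mathrm{NP}$. Indeed, one can give each vertex three private labels representing colors and put a very large distance between distinct labels of equal color.

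For planar graphs, there is an approximation scheme for multiway cut [11], which is the Potts problem in which label costs only pin terminals. There is also one for maximizing a sum of nonnegative potentials [12], but its guarantee does not transfer to minimization. Planar metrics embed into graphs of treewidth $O(\log n/\varepsilon)$ [14], but enumerating labels on bags of that size takes quasipolynomial time. We know of no published scheme that covers Theorem 1.1(a).

Our proof builds on several earlier ideas.

- Paying for short pieces of a separator to simplify a dynamic program is due to Arora [15] and Mitchell [16]. Dense balls are treated separately in [18].
- The closest structural result is that of Cohen-Addad, Gupta, Klein, and Li [17] for planar sparsest cut. They patch dense clusters with dual shortest paths, pay at every scale, and obtain quasipolynomial time. Our payments sum geometrically across scales.
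- The use of Sperner's lemma to keep the number of sides of a region bounded follows Pilipczuk and Siebertz [19].
- Fusion moves appear in [10], and fusion along a hierarchy of labels in [8], [9]. We combine them with Baker's shifting [13] and with the known summability of snowflake distances across scales (see, for example, [22]).

## 3 The Dissection Schema

We begin with an auxiliary problem. Let $G=(V,E)$ be a 2-connected loopless plane multigraph with at least three vertices, $m$ edges, and face set $F$. Given a finite set $\mathcal A$, we wish to minimize

$$\Phi(y)=\sum_{v\in V}\phi_v(y_v)+\sum_{e=uv\in E}\phi_e(y_u,y_v)$$

over $y:V\to\mathcal A$. The $\phi_v$ are arbitrary and $0\le\phi_e\le1$. We do not assume $\phi_e(a,a)=0$.

For the analysis, fix any $y^*$ and let $C$ be the set of edges whose ends differ under $y^*$. Our goal is an additive error that is a small fraction of $|C|$.

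### 3.1 States, Links, and Fences

Let $\Gamma$ be the barycentric subdivision of $G$. Its *nodes* are the elements of $V\cup E\cup F$, and incident elements are adjacent. It is a simple triangulation of the sphere.

Each node receives a *state*.

- A vertex $v$ receives some $a\in\mathcal A$, at cost $\phi_v(a)$.
- An edge $e$ receives either a pair $(a,b)$, at cost $\phi_e(a,b)$, or the symbol $*$, at cost 1.
- A face has one possible state, of cost 0.

States are *consistent* if every edge with state $(a,b)$ has ends with states $a$ and $b$. A consistent assignment yields a $y$ whose energy is at most the total cost of the states. The state $*$ lets us forget both ends of an edge by paying its largest possible cost.

A *catalog* $\mathcal P$ is a family of paths of $\Gamma$ with states on their nodes. It must be closed under reversal and under taking subpaths, and it must contain all paths of at most two nodes with all choices of states.

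Let $B\subseteq E$ be a set of edges, called *bridges*. A state is *right* if it is the one induced by $y^*$, or if it is $*$ on a bridge. Any assignment of right states is consistent and costs at most $\Phi(y^*)+|B|$.

A *link* is a catalog path all of whose states are right. Let $\lambda(u,v)$ be the least number of links that concatenate to a walk from $u$ to $v$. This is a metric, and adjacent nodes are at distance 1. Erasing a loop from a walk does not increase its number of links.

Fix an integer $h\ge1$. A node set is *cheap* if its $\lambda$-diameter is at most $h$. It is a *fence* if each of its connected components in $\Gamma$ is cheap. We define *rank* inductively:

- Only the empty set has rank 0.
- A set $X$ has rank at most $j+1$ if there is a fence $\Sigma$ such that every component of $\Gamma-\Sigma$ that meets $X$ has rank at most $j$.

Passing to a subset cannot increase the rank, and cheap sets have rank at most 1. The rest of this section proves the following.

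**Dissection Principle.** *Given $\mathcal P$ and $h$, one can compute a $y$ in $|\mathcal P|^{O(h)}$ operations such that $\Phi(y)\le\Phi(y^*)+|B|$ for every $y^*$ and $B$ under which the node set of $\Gamma$ has finite rank.*

### 3.2 Finding Short Chords

Assume that the node set of $\Gamma$ has finite rank.

**Lemma 3.1.** *Let $K$ be a nonempty connected node set and let $\lambda(z,K)>h+1$. Then some cheap set $Y$ is disjoint from $K$, lies within $\lambda$-distance $h+1$ of $K$, and meets every path from $z$ to $K$.*

*Proof.* For a fence $\Sigma$, let $K_\Sigma$ consist of $K$ and all components of $\Sigma$ that meet or neighbor $K$. This set is connected and lies within distance $h+1$ of $K$. Let $Z_\Sigma$ be the component of $\Gamma-K_\Sigma$ containing $z$. Let $I_\Sigma$ and $O_\Sigma$ be the sets of inner and outer ends of the edges of $\Gamma$ that leave $Z_\Sigma$.

Both $Z_\Sigma$ and its complement are connected, so these edges form a cycle in the dual of $\Gamma$. Consecutive edges of that cycle share a triangle. Hence $I_\Sigma$ and $O_\Sigma$ are connected. Also, $I_\Sigma$ avoids $\Sigma$, because a node of $\Sigma$ adjacent to $K_\Sigma$ belongs to $K_\Sigma$.

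If some $O_\Sigma$ avoids $K$, then it is a connected subset of $\Sigma$, and we take $Y=O_\Sigma$. Suppose instead that every $I_\Sigma$ contains a neighbor of $K$.

We claim that any two of these sets intersect. Suppose that $I$ and $I'$, belonging to $Z$ and $Z'$, are disjoint. A node of $I$ adjacent to $K$ is not in $I'$, so it is not in $Z'$. Since $I$ is connected and avoids $I'$, it avoids all of $Z'$. Likewise, $I'$ avoids $Z$. Then no edge leaves $Z\cap Z'$. This is impossible, since $Z\cap Z'$ contains $z$ and avoids $K$.

Now choose $\Sigma$ so that $I_\Sigma$ has the least rank $j\ge1$, and let $\Sigma'$ be a fence witnessing this rank. The set $I_{\Sigma'}$ is connected, avoids $\Sigma'$, and meets $I_\Sigma$. Its rank is therefore at most $j-1$, a contradiction. ∎

**Lemma 3.2.** *Let $D$ be a closed disk bounded by a cycle of $\Gamma$ whose nodes are partitioned into three nonempty arcs. There are three nodes, one on each arc, such that any two are joined by a path in $D$ that has at most $5h+2$ links and no inner node on $\partial D$.*

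*Proof.* Give each interior node $v$ the *depth* $\lambda(v,\partial D)$, and give all other nodes of $\Gamma$ depth 0. Depths on a common link differ by at most 1. For $v\in D$, fix a walk $P_v$ from $v$ to $\partial D$ with the fewest links that meets $\partial D$ only at its last node.

Let $K$ be the set of nodes of depth at most $h$, which is connected. Let $Z$ be a component of the set of nodes of depth greater than $2h+1$. Applying Lemma 3.1 to a node of $Z$ gives a cheap set $Y_Z$ whose depths lie in $[h+1,2h+1]$. Since $Y_Z$ avoids $Z$, it separates all of $Z$ from $K$. Fix a node $u_Z\in Y_Z$.

The *anchor* of a node of $Z$ is the last node of $P_{u_Z}$. The anchor of a node $v\in D$ of depth at most $2h+1$ is the last node of $P_v$. Color each node of $D$ by the arc containing its anchor. By Sperner's lemma, some triangle of $D$ has all three colors. We show that its anchors are as required. Let $v,v'$ be two of its nodes.

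If both have depth at most $2h+1$, then $P_v$, the edge $vv'$, and $P_{v'}$ join their anchors with at most $4h+3\le5h+2$ links.

Otherwise, say $v\in Z$. Then $v'\notin Z$, since the colors differ, so $v'$ has depth at most $2h+1$. The walk $P_{v'}$ must meet $Y_Z$. Follow $P_{u_Z}$ backward to $u_Z$, go to that meeting point with at most $h$ links, and finish along $P_{v'}$. The middle part stays at depth at least 1, and the total is at most $5h+2$ links.

In both cases, erasing loops gives the path. ∎

### 3.3 The Dynamic Program

Put $\nu=15h+10$. A *cell* is a disk bounded by a cycle of $\Gamma$, with states on its boundary, such that the boundary nodes can be divided into at most $\nu$ consecutive disjoint catalog paths. We call these paths *segments*. There are $|\mathcal P|^{O(h)}$ cells.

A cell that is a single triangle has value 0 if its states are consistent, and $\infty$ otherwise. A larger cell may be *split* along a chord path, with states on the inner nodes of the chord, provided that both halves are cells. Its value is the minimum, over all splits, of the cost of these inner nodes plus the values of the halves. Splits can be found by enumerating pairs of cells.

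Finally, fix one triangle of $\Gamma$. Minimize, over the states of its three nodes, their cost plus the values of the two disks it bounds. Any finite value is the cost of a consistent assignment, which can be recovered by backtracking.

*Proof of the Dissection Principle.* By induction on the number of triangles, it suffices to show that every cell with right states, other than a single triangle, has a split with right states. Let its boundary be divided into $j\le\nu$ segments.

Suppose $j\le\nu-2$. Take the triangle $uvz$ of the cell on a boundary edge $uv$. If $z$ is interior, split along $u,z,v$. Otherwise, one of $uz$ and $vz$ is a chord. Each half needs at most $j+2$ segments.

Suppose $j\ge\nu-1$. Group the segments into three arcs of at least $g=5h+3$ segments each, and apply Lemma 3.2. The segment indices of the three nodes divide $\mathbb Z_j$ into three gaps, each of length at most $j-g-1$. The longest has length at least $j/3\ge g$. The two nodes bounding it are not consecutive on the boundary, so the path between them is a chord. Split along it. Each half inherits at most $j-g+1$ segments and gains at most $5h+2$, so it has at most $\nu$. ∎

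## 4 The FUSE Algorithm

We now need a small catalog that works for every $y^*$ with few bridges. Our fences will be level sets of distance functions in the dual of $G$. Where $C$ is sparse, a typical level set crosses it only a few times. Where $C$ is dense, we buy dual paths that lead from the level set to a common face.

### 4.1 Constructing the Catalog

Distances between faces are measured in the dual of $G$, with unit edge lengths. We use the following result.

**Sparse covers [20].** *There are absolute constants $\beta,\tau$ (one may take 32 and 18) with the following property. Given a connected planar graph and an integer $s\ge1$, one can compute in polynomial time a family of vertex sets such that each ball of radius $s$ lies in a member, each member has diameter at most $\beta s$, and each vertex lies in at most $\tau$ members.*

Let $s_j=(8\beta)^j$, and let $J\ge2$ be least such that $s_J/4$ is at least the diameter of the dual. For $0\le j\le J$, let $\mathcal U_j$ be a sparse cover of the dual at radius $s_j$. Fix a face in each member $U$ as its *center*. Let $g_U(f)$ be the distance from $f$ to $F\setminus U$, or $\infty$ if $U=F$.

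A *site* is a pair $(j,W)$ with $2\le j\le J$ and $W\in\mathcal U_j$. For $t\in\{1,\dots,s_{j-2}\}$, let $S=S(j,W,t)$ consist of the edges whose two faces

- both satisfy $g_W>s_j/2$, and
- have $g_U$-values $t-1$ and $t$ for some $U\in\mathcal U_{j-2}$.

Fix a forest $T(j,W,t)$ consisting of a rooted spanning tree of each component of $(V,S)$.

**Lemma 4.1.** *Let $(j,W)$ be a site.*

*(i) Let $X\subseteq F$ have diameter at most $r$. For uniformly random $t$, the probability that $S$ contains an edge with both faces in $X$ is at most $(\tau+1)r/s_{j-2}$.*

*(ii) Suppose that $W$ contains the ball of radius $s_j$ about $f_0$, and that $f$ is within $s_j/4$ of $f_0$. After $S$ is deleted from the dual, the component of $f$ has diameter at most $s_{j-1}/4$ in the original dual distance.*

*Proof.* (i) A set $U$ can contribute such an edge only if $\min_Xg_U<t\le\max_Xg_U$, which allows at most $r$ values of $t$. At most $\tau$ sets contain $X$. For all other sets the minimum is 0, so their values lie in $\{1,\dots,r\}$.

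(ii) Choose $U\in\mathcal U_{j-2}$ containing the ball of radius $s_{j-2}$ about $f$. Then $g_U(f)\ge t$. The faces of $U$ and their neighbors are within $s_j/4+\beta s_{j-2}+1\le s_j/2$ of $f_0$, so they satisfy $g_W>s_j/2$. Hence every dual edge leaving $\{g_U\ge t\}$ is in $S$. The component of $f$ thus lies in $U$, whose diameter is at most $\beta s_{j-2}\le s_{j-1}/4$. ∎

An *itinerary* is a sequence of faces $f_0,\dots,f_l$ in which each $f_i$ with $i\ge1$ is the center of a member of $\mathcal U_{j_i}$ containing $f_{i-1}$, for some $2\le j_1<\dots<j_l\le J$. There are at most $|F|(\tau+1)^J=m^{O(1)}$ itineraries. Fix a shortest dual path between every two faces. The *steps* of an itinerary are these paths between its consecutive faces.

The catalog consists of the following paths of $\Gamma$, together with their subpaths and reversals:

1. all paths of at most two nodes, with all states;
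2. each path of each forest $T(j,W,t)$, for each $a\in\mathcal A$, with state $a$ on vertices and $(a,a)$ on edges;
3. for each itinerary, one path from $f_0$ to $f_l$ inside the union of its steps, with state $*$ on edges.

It has size $(m|\mathcal A|)^{O(1)}$ and is computed in polynomial time without knowledge of $y^*$.

### 4.2 Choosing the Bridges

The bridges are used only in the analysis. All implied constants below are absolute.

**Lemma 4.2.** *For every $y^*$ and integer $M\ge1$, there is a set $B$ with $|B|=O(|C|/M)$ under which the node set of $\Gamma$ has finite rank, for $h=O(M)$.*

*Proof.* **Tokens.** Start with one token for each $e\in C$. It has mass 1, is located at a face of $e$, and *owns* $e$. Then perform rounds $j=2,\dots,J$.

In round $j$, call $W\in\mathcal U_j$ *dense* if the tokens present at the start of the round and located in $W$ have total mass at least $2\tau Ms_j$. For each dense $W$, create a token of mass $Ms_j$ at its center. Remove each old token located in a dense set, and pass its edges to the new token of one such set. We continue to say that a removed token owns those edges.

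A token lies in at most $\tau$ sets of $\mathcal U_j$, so each round creates at most half the mass it removes. Summing over all tokens that ever exist gives

$$\sum_z\mathrm{mass}(z)\le2|C|.\tag{2}$$

By induction, the faces of the edges owned by a token created in round $i$ are within $2\beta s_i$ of its location. For an initial token, they are within distance 1.

**Portals.** Fix a site $(j,W)$. Choose $t\in\{1,\dots,s_{j-2}\}$ and $o\in\mathbb Z_M$ uniformly and independently. Call an edge $e\in C$ of $T(j,W,t)$ a *portal* if the tree path from the root up to and including $e$ has a number of $C$-edges congruent to $o$ modulo $M$.

Call a token *active* if it is initial or was created before round $j$, and it owns a portal. An active token is located in $W$, because the faces of a portal satisfy $g_W>s_j/2\ge2\beta s_{j-1}$. Moreover,

$$\Pr[z\text{ is active}]=O\!\left(\frac{\mathrm{mass}(z)}{Ms_j}\right).\tag{3}$$

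For a token created in round $i$, this is Lemma 4.1(i) with $r=4\beta s_i$. For an initial token, that lemma gives $O(1/s_j)$, and the choice of $o$ gives a further factor $1/M$.

For each portal, list the locations of its successive owners, ending with the owner present at the start of round $j$. If $W$ is dense, append the center of $W$. The result is an itinerary. The site *buys* the edges of all steps of these itineraries.

**Cost.** Each bought step leaves an active token $z$ that is removed in some round $j(z)\le j$. Within the site, the step is determined by $z$, and its length is at most $\beta s_{j(z)}$. By (3), the expected number of edges bought by the site is

$$O\Bigg(\sum_{z\text{ located in }W,\ j(z)\le j}\frac{\mathrm{mass}(z)}{M}\cdot\frac{s_{j(z)}}{s_j}\Bigg).\tag{4}$$

The expected number of distinct last faces of the itineraries is $O(1)$. If $W$ is dense, there is at most one. Otherwise, this follows from (3), since the tokens present in $W$ have mass below $2\tau Ms_j$.

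By Markov's inequality, we can fix $t,o$ at each site so that neither quantity exceeds three times its expectation. Let $B$ contain all edges bought by all sites. A token is located in at most $\tau$ sites per level, and $\sum_{j\ge j(z)}s_{j(z)}/s_j\le2$. So (2) and (4) give $|B|=O(|C|/M)$.

**Fences.** We show that $V\cup S$ is a fence at every site. From any vertex, walk toward its root until reaching the root or a portal. This crosses fewer than $M$ other edges of $C$, and the tree paths between them are links. From a portal, two more links reach the last face of its itinerary. Each edge of $S$ is adjacent in $\Gamma$ to a vertex.

Therefore each component of $V\cup S$ is covered by $O(1)$ balls of $\lambda$-radius $O(M)$: one about its root and the others about the last faces. As the component is connected, its $\lambda$-diameter is $O(M)$. Choose $h=O(M)$ at least this large and at least $4\beta+2$.

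**Rank.** A *$j$-patch* consists of a set of faces of diameter at most $s_j/4$ and some edges having both faces in that set. A 1-patch has diameter at most $4\beta+2$ in $\Gamma$, so it is cheap.

Given a $j$-patch with $j\ge2$, choose one of its faces $f_0$ and a set $W\in\mathcal U_j$ containing the ball of radius $s_j$ about $f_0$. Take the fence $V\cup S$ of this site. A component of its complement that meets the patch contains a face of the patch. By Lemma 4.1(ii), that component is a $(j-1)$-patch. By induction, every $j$-patch has rank at most $j$.

Finally, $V$ is a fence and $\Gamma-V$ is a $J$-patch. ∎

### 4.3 Fusing Labelings

We return to the weighted planar graph $\mathcal G$. Suppose that $\mathcal V$ is partitioned into connected *blocks* and that $\mathcal A$ is a list of labelings. A *fusion* selects one member of $\mathcal A$ for each block and copies its labels there. Its *seam* is the set of edges whose ends select different members.

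**Theorem 4.3 (FUSE).** *Let $\mathcal G$ be planar, let $\xi>0$ and $0<\eta\le1$, and suppose that $d\le R$ between any two labels occurring in $\mathcal A$. One can compute a fusion $y$ such that every fusion $y'$ satisfies*

$$\mathrm{COST}(y)\le\mathrm{COST}(y')+\eta\big(R\,w(\mathrm{seam}(y'))+6n\xi\big).$$

*This takes $\big(n|\mathcal A|(1+R\bar w/\xi)\big)^{O(1/\eta)}$ operations, where $\bar w$ bounds the weights of edges between different blocks.*

*Proof.* With fewer than three blocks, enumerate all fusions. Otherwise, contract each block and put its label costs and internal edge costs into a unary term. Replace each remaining edge $e$ by $\lfloor Rw_e/\xi\rfloor+1$ parallel copies that share its cost equally. Add at most $3n$ edges of cost zero to obtain a 2-connected plane multigraph.

After division by $\xi$, this is the problem of Section 3. The set $C$ corresponding to $y'$ has at most $R\,w(\mathrm{seam}(y'))/\xi+6n$ edges. Lemma 4.2, with $M$ a sufficiently large multiple of $\lceil1/\eta\rceil$, gives $|B|\le\eta|C|$. Apply the Dissection Principle. ∎

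## 5 MULTIFUSE: Extending FUSE to Unbounded Distance Ratios

Fusing the constant labelings directly would require $R=d_{\max}$ and $\eta$ of order $\varepsilon/\rho$, which puts $\rho$ in the exponent. We instead build labelings confined to larger and larger balls of labels, so that each call to FUSE spans a bounded range of scales. The balls may overlap. The analysis partitions the planar graph rather than the label space, which is why the dimension of the labels plays no role.

### 5.1 Main Routine

We may assume that $\gamma$ is an integer. The algorithm has an integer parameter $k\ge1$, and it tries every shift $o\in\{0,\dots,k-1\}$. For each shift, set

$$r_i=2^{k(i-1)+o}\,d_{\min}/\gamma,\qquad R_i=4\gamma^2r_i,$$

and let $I$ be least with $r_I\ge d_{\max}$. Then $r_0<d_{\min}/\gamma$ and $1\le I\le2+\log_2(\gamma\rho)$.

The algorithm also tries every positive number $\omega$ of the form $R_iw_e$ with $0\le i<I$, and sets $\xi=\omega/(n^2I)$. The blocks at level $i\ge1$ are the components of the spanning subgraph formed by the edges with $R_{i-1}w_e>\omega$.

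Let $y^{a,0}$ be the constant labeling $a$. For $i=1,\dots,I$ and each label $a$, compute $y^{a,i}$ as follows.

1. Let $\mathcal A$ list the labelings $y^{b,i-1}$ with $d(a,b)\le\gamma r_i$.
2. Initialize $y$ by selecting, for each block, the member of $\mathcal A$ that is cheapest on its vertices and internal edges.
3. Run FUSE on $\mathcal A$ with $y$ appended, using $R=R_i$ and $\eta=2^{-k}$. If the result is cheaper than $y$ by more than $\xi$, replace $y$ by it and repeat this step.
4. Set $y^{a,i}=y$.

MULTIFUSE also computes the cheapest labeling with $\mathrm{SEP}=0$, by choosing one label for each component of the positive-weight edges. It returns the cheapest of this labeling and all the $y^{a,I}$, over all choices of $o$ and $\omega$.

By induction on $i$, every label in $y^{a,i}$, or in the list used to compute it, is within $\sigma$-distance

$$\gamma r_i+2\gamma r_{i-1}\le2\gamma r_i\tag{5}$$

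of $a$. By (1), any two such labels have $d\le R_i$, as FUSE requires.

Edges between blocks satisfy $R_iw_e\le2^k\omega$. The current $y$ is always a fusion of $\mathcal A$, and its initial cost is within $3n2^k\omega$ of that of the best such fusion. Step 3 therefore runs $O(2^kn^3I)$ times. Each call takes $(2^kn|\mathcal L|I)^{O(2^k)}$ operations, so the whole algorithm is polynomial for fixed $k$ and $\gamma$.

When Step 3 stops, Theorem 4.3 and $\eta R_i=R_{i-1}$ give

$$\mathrm{COST}(y^{a,i})\le\mathrm{COST}(y')+R_{i-1}\,w(\mathrm{seam}(y'))+7n\xi\tag{6}$$

for every fusion $y'$ of $\mathcal A$ with $y^{a,i}$ appended. Because the current labeling is in the list, a change confined to one region creates no seam elsewhere.

### 5.2 Bounding the Error

Fix a labeling $x^*$ and a shift. A *hierarchy* is a sequence of partitions $\Pi_0,\dots,\Pi_I=\{\mathcal V\}$, each refining the next, such that the labels of $x^*$ on any part of $\Pi_i$ have $\sigma$-diameter at most $r_i$. Distinct labels have $\sigma\ge d_{\min}/\gamma>r_0$, so $x^*$ is constant on each part of $\Pi_0$.

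Let $X_i$ be the set of edges between different parts of $\Pi_i$, and put

$$\Delta=\sum_{i=0}^{I-1}R_i\,w(X_i).$$

**Lemma 5.1.** *For every shift and hierarchy, the output $x$ satisfies $\mathrm{COST}(x)\le\mathrm{COST}(x^*)+14\Delta$.*

*Proof.* If $\Delta=0$, then $\mathrm{SEP}(x^*)=0$ and the claim is immediate. Otherwise, consider the run with this shift and

$$\omega=\max\{R_iw_e: i<I,\ e\in X_i\}\le\Delta.$$

In this run, each part of $\Pi_{i-1}$ is a union of level-$i$ blocks.

For $P\in\Pi_i$, choose a label $a_P$ that $x^*$ uses on $P$, and write $y^P=y^{a_P,i}$. Let $\mathrm{COST}_P$ count only the vertices of $P$ and the edges with both ends in $P$. Define

$$D_i=\sum_{P\in\Pi_i}\big(\mathrm{COST}_P(y^P)-\mathrm{COST}_P(x^*)\big).$$

Then $D_0=0$ and $\mathrm{COST}(x)-\mathrm{COST}(x^*)\le D_I$.

Fix $i\ge1$ and $P\in\Pi_i$. Each $Q\in\Pi_{i-1}$ inside $P$ has $d(a_P,a_Q)\le\gamma r_i$, so $y^Q$ is in the list used to compute $y^P$. Let $y'$ be the fusion that selects $y^Q$ on each such $Q$ and $y^P$ outside $P$. Its seam lies in $X_P\cup\partial P$, where $X_P$ consists of the edges of $X_{i-1}$ inside $P$, and $\partial P$ of the edges leaving $P$.

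For $p\in P$, (5) at level $i-1$ gives $\sigma(y'_p,x^*_p)\le2\gamma r_{i-1}+r_{i-1}\le3\gamma r_{i-1}$. By (1), each $(p,q)\in X_P$ then satisfies

$$d(y'_p,y'_q)\le d(x^*_p,x^*_q)+2R_{i-1}.$$

An edge $e\in\partial P$ costs at most $R_iw_e$ under $y'$ and at least 0 under $y^P$. The terms entirely outside $P$ cancel in (6), which leaves

$$\begin{aligned}\mathrm{COST}_P(y^P)\le{}&\sum_{Q}\mathrm{COST}_Q(y^Q)+\sum_{(p,q)\in X_P}w_{pq}\,d(x^*_p,x^*_q)\\&+3R_{i-1}w(X_P)+2R_i\,w(\partial P)+7n\xi.\end{aligned}$$

Subtracting $\mathrm{COST}_P(x^*)$ and summing over $P$ gives

$$D_i\le D_{i-1}+3R_{i-1}w(X_{i-1})+4R_i\,w(X_i)+7n^2\xi.$$

Since $X_I$ is empty, $D_I\le7\Delta+7\omega\le14\Delta$. ∎

It remains to find a hierarchy with small $\Delta$. We use the following result.

**Planar decompositions [21].** *There is an absolute constant $\kappa$ such that every planar graph with nonnegative edge lengths has, for each $r>0$, a random vertex partition with these properties: every part has diameter at most $r$ in the shortest-path distance of the graph, and an edge of length $\ell$ joins different parts with probability at most $\kappa\ell/r$.*

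Put $H=1/(1-\theta)$ if $\theta<1$, and $H=\log_2(2\gamma\rho)$ if $\theta=1$.

**Lemma 5.2.** *Some shift admits a hierarchy with $\Delta=O(\gamma^2H/k)\cdot\mathrm{SEP}(x^*)$.*

*Proof.* Choose the shift uniformly. Give each edge $e=(p,q)$ the length $\delta(x^*_p,x^*_q)$, and write $\sigma_e=\sigma(x^*_p,x^*_q)$. For each $i<I$, take a planar decomposition of diameter $r_i^{1/\theta}$. Let $\Pi_i$ be the common refinement of those with indices $i,\dots,I-1$. By the triangle inequality for $\delta$, and since $r_I\ge d_{\max}$, these partitions and $\Pi_I=\{\mathcal V\}$ form a hierarchy.

Given the shift, a union bound yields

$$\Pr[e\in X_i]\le\min\{1,\ 2\kappa(\sigma_e/r_i)^{1/\theta}\}.$$

Edges with $\sigma_e=0$ thus contribute nothing. As $o$ and $i<I$ vary, the numbers $r_i$ run without repetition through a geometric progression of ratio 2 that stays below $d_{\max}$. Summing over the terms $r$ of this progression gives

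$$\mathbb E\sum_{i<I}r_i\,\mathbf 1[e\in X_i]\le\frac1k\Bigg(\sum_{r\le\sigma_e}r+2\kappa\sigma_e\sum_{r>\sigma_e}\Big(\frac{\sigma_e}{r}\Big)^{1/\theta-1}\Bigg).$$

The first sum is at most $2\sigma_e$. If $\theta<1$, the second is geometric with ratio at most $2^{-(1-\theta)}$, so it is $O(H)$. If $\theta=1$, it has at most $H$ terms, each equal to 1, because $\sigma_e\ge d_{\min}/\gamma$.

Multiply by $4\gamma^2w_e$, sum over the edges, and use $\sigma\le d$. This bounds $\mathbb E\Delta$ as claimed, so some outcome satisfies the bound. ∎

*Proof of Theorem 1.1.* By Lemmas 5.1 and 5.2, the output of MULTIFUSE satisfies

$$\mathrm{COST}(x)\le\mathrm{COST}(x^*)+\frac{c\,\gamma^2H}{k}\,\mathrm{SEP}(x^*)$$

for every $x^*$, where $c$ is an absolute constant.

For (a), take $k=\lceil c\gamma^2/(\varepsilon(1-\theta))\rceil$. For (b), take $k=\lceil c\gamma^2\log_2(2\gamma)/\varepsilon\rceil$ and use $\log_2(2\gamma\rho)\le\log_2(2\gamma)\log_2(2\rho)$. In both cases $k$ is independent of the instance, and the running time is $N^{2^{O(k)}}$ for input length $N$. ∎

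## 6 Conclusions

On planar graphs, the factor $2d_{\max}/d_{\min}$ can be replaced by $1+\varepsilon$ for every $(\theta,\gamma)$-regular distance with fixed $\theta<1$ and $\gamma$. For arbitrary metrics on planar graphs, its linear dependence on $d_{\max}/d_{\min}$ can be replaced by an arbitrarily small multiple of the logarithm.

These results concern approximability. The exponent in the running time is large, and we report no experiments. We do not prove an approximation scheme for arbitrary metrics, which is the case $\theta=1$, because the sum over scales in Lemma 5.2 then fails to decay. Closing that case and extending Theorem 4.3 to graphs excluding a fixed minor are natural next questions.

## References

[1] N. Komodakis and G. Tziritas, "Approximate Labeling via Graph Cuts Based on Linear Programming," *IEEE Trans. Pattern Analysis and Machine Intelligence,* 2007.

[2] J. Kleinberg and É. Tardos, "Approximation Algorithms for Classification Problems with Pairwise Relationships: Metric Labeling and Markov Random Fields," *J. ACM,* 2002.

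[3] Y. Boykov, O. Veksler, and R. Zabih, "Fast Approximate Energy Minimization via Graph Cuts," *IEEE Trans. Pattern Analysis and Machine Intelligence,* 2001.

[4] C. Chekuri, S. Khanna, J. Naor, and L. Zosin, "A Linear Programming Formulation and Approximation Algorithms for the Metric Labeling Problem," *SIAM J. Discrete Math.,* 2005.

[5] J. Fakcharoenphol, S. Rao, and K. Talwar, "A Tight Bound on Approximating Arbitrary Metrics by Tree Metrics," *J. Computer and System Sciences,* 2004.

[6] A. Archer, J. Fakcharoenphol, C. Harrelson, R. Krauthgamer, K. Talwar, and É. Tardos, "Approximate Classification via Earthmover Metrics," *Proc. SODA,* 2004.

[7] R. Manokaran, J. Naor, P. Raghavendra, and R. Schwartz, "SDP Gaps and UGC Hardness for Multiway Cut, 0-Extension, and Metric Labeling," *Proc. STOC,* 2008.

[8] M.P. Kumar and D. Koller, "MAP Estimation of Semi-Metric MRFs via Hierarchical Graph Cuts," *Proc. UAI,* 2009.

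[9] A. Delong, L. Gorelick, O. Veksler, and Y. Boykov, "Minimizing Energies with Hierarchical Costs," *Int'l J. Computer Vision,* 2012.

[10] V. Lempitsky, C. Rother, S. Roth, and A. Blake, "Fusion Moves for Markov Random Field Optimization," *IEEE Trans. Pattern Analysis and Machine Intelligence,* 2010.

[11] M. Bateni, M. Hajiaghayi, P.N. Klein, and C. Mathieu, "A Polynomial-Time Approximation Scheme for Planar Multiway Cut," *Proc. SODA,* 2012.

[12] E. Fox-Epstein, R. Levin, and D. Meierfrankenfeld, "PTAS for MAP Assignment on Pairwise Markov Random Fields in Planar Graphs," arXiv:1504.01311, 2015.

[13] B.S. Baker, "Approximation Algorithms for NP-Complete Problems on Planar Graphs," *J. ACM,* 1994.

[14] H. Le, "Planar Graphs Embed into Graphs with Treewidth $O(\log n/\epsilon)$," arXiv:2611.31072, 2026.

[15] S. Arora, "Polynomial Time Approximation Schemes for Euclidean Traveling Salesman and Other Geometric Problems," *J. ACM,* 1998.

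[16] J.S.B. Mitchell, "Guillotine Subdivisions Approximate Polygonal Subdivisions," *SIAM J. Computing,* 1999.

[17] V. Cohen-Addad, A. Gupta, P.N. Klein, and J. Li, "A Quasipolynomial $(2+\varepsilon)$-Approximation for Planar Sparsest Cut," *Proc. STOC,* 2021.

[18] Y. Bartal, L.-A. Gottlieb, and R. Krauthgamer, "The Traveling Salesman Problem: Low-Dimensionality Implies a Polynomial Time Approximation Scheme," *SIAM J. Computing,* 2016.

[19] M. Pilipczuk and S. Siebertz, "Polynomial Bounds for Centered Colorings on Proper Minor-Closed Graph Classes," *J. Combinatorial Theory B,* 2021.

[20] C. Busch, R. LaFortune, and S. Tirthapura, "Sparse Covers for Planar Graphs and Graphs that Exclude a Fixed Minor," *Algorithmica,* 2014.

[21] P. Klein, S.A. Plotkin, and S. Rao, "Excluded Minors, Network Decomposition, and Multicommodity Flow," *Proc. STOC,* 1993. For the randomized form used here, see also Theorem 2.6 of [17].

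[22] W. Leeb, "Approximating Snowflake Metrics by Trees," *Applied and Computational Harmonic Analysis,* 2018.
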